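# Contextual Bandits with Side-Observations and Infinitely Many Arms: The Exact $\sqrt T$ Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear bandits with finitely many arms, the optimal regret is known together with its leading constant. With infinitely many arms the regret on a fixed instance can be of order $\sqrt T$, and the known bounds differ by at least a constant factor, even on the unit ball. We determine the constant for every compact arm set, every i.i.d. context distribution and every identifiable system of linear Gaussian side-observations. It is
$$\kappa(\theta)=\inf_\pi\sqrt{2\,\Delta_\theta(\pi)\,\operatorname{tr}\big(\nabla^2J(\theta)F(\pi)^{-1}\big)},$$
where $J$ is the optimal mean reward, and $\Delta_\theta(\pi)$ and $F(\pi)$ are the per-round regret and information matrix of a policy $\pi$. No algorithm improves on $\kappa(\theta)\sqrt T$ on a set of parameters of positive measure. One algorithm, which knows the horizon but not the context distribution, attains it at almost every $\theta$. The optimal Bayesian regret is asymptotic to $\sqrt T$ times the prior mean of $\kappa$. Every $d$-dimensional linear bandit has $\kappa\le d-1$, with equality on the unit ball. We also evaluate $\kappa$ for social networks and for dynamic pricing.

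## 1 Introduction

Linear contextual bandits are a standard model for recommendation. Each article is described by a feature vector, and a user's mean response is an unknown linear function of that vector. When users form a social network, a recommendation to one user can also reveal how her friends would have responded. Singh et al. (2020) introduced this model. They described the value of these *side-observations* through an optimization problem whose value is the coefficient of $\log T$ in the regret.

That theory requires a positive gap between the best arm and the rest. There is no gap when features vary continuously. An arm at distance $r$ from the best one then typically loses about $r^2$ per round. It also provides about $r^2$ units of information on the directions that the best arm does not reveal. The regret becomes of order $\sqrt T$, and the logarithmic theory says nothing about its size or about how to explore.

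We give an exact asymptotic theory for this regime. Suppose that a learner follows a policy $\pi$ for $s\sqrt T$ rounds and is greedy afterwards. Its regret is approximately
$$\Big[s\,\Delta_\theta(\pi)+\frac1{2s}\operatorname{tr}\big(\nabla^2J(\theta)F(\pi)^{-1}\big)\Big]\sqrt T .$$
Our main result is that no adaptive algorithm improves on the best such plan, and that the best plan can be learned at negligible cost. The arm set need not be smooth or convex.

### 1.1 Related Work

We discuss exact results for finitely many arms, then infinite arm sets, side-observations and experimental design.

*Asymptotic Optimality with Finitely Many Arms*: The optimal coefficient of $\log T$ goes back to Lai and Robbins (1985) and Graves and Lai (1997). Lattimore and Szepesvári (2017) determined it for linear bandits. Hao et al. (2020) and Tirinzoni et al. (2020) allowed finitely many contexts. In the logarithmic regime, explore-then-commit strategies are suboptimal (Garivier et al., 2016).

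*Infinite Arm Sets*: Optimistic algorithms have regret $\tilde O(d\sqrt T)$ (Dani et al., 2008; Abbasi-Yadkori et al., 2011). Rusmevichientong and Tsitsiklis (2010) showed that the Bayesian regret on the sphere is $\Theta(d\sqrt T)$, using separate exploration and greedy phases. Zhang et al. (2025) obtained minimax and local minimax bounds on ellipsoids that match up to constants. Banerjee et al. (2023) showed that curvature forces exploration of order $\sqrt T$. For dynamic pricing, $\sqrt T$ rates are due to Keskin and Zeevi (2014), and dimension-free rates with contexts to Chai et al. (2024). To our knowledge, the optimal leading constant was not known in any of these problems.

*Learning with Side-Observations*: Graph feedback was introduced by Mannor and Shamir (2011). Caron et al. (2012) and Buccapatnam et al. (2014) studied it for stochastic rewards. The latter paper and Singh et al. (2020) relate logarithmic regret to the domination number. Our general observation model is that of linear partial monitoring (Kirschner et al., 2020).

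*Experimental Design*: A trace of a Hessian against an inverse information matrix is a classical design criterion, and our Lemma 3 is a variant of the duality of Elfving (1952). Wagenmaker et al. (2021) use this criterion for pure exploration. Colin et al. (2023) add it to an exploration cost as an approximate model of regret in adaptive control, and find that exploring at the start is best within that model. Huang et al. (2017) relate the loss of greedy play to the curvature of the arm set. That a lower bound should be required only outside a null set of parameters is an idea of Le Cam (1953).

### 1.2 Our Contributions

1. We prove the lower bound $\kappa(\theta)\sqrt T$ for all algorithms, with no consistency assumption (Theorem 1). The difficulty is that mistakes are informative, so exploration and estimation costs need not add round by round. We show that they do add when all decisions are evaluated at the *final* posterior mean.
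2. We determine the optimal Bayesian regret, including its constant (Theorem 2).
3. We give one algorithm that attains the lower bound at almost every parameter, for every context distribution (Theorem 3).
4. We evaluate $\kappa$ in three models (Section 6). The optimal regret on the unit ball is $(d-1)\sqrt T$. For pricing with linear demand it is $\sigma a^\star\sqrt T$, where $\sigma$ is the noise level and $a^\star$ is the optimal price. In a network whose articles fill the unit ball, the $\sqrt T$ term disappears exactly when every user has at least $d-1$ friends.

## 2 Problem Setting

The arms form a compact metric space $\mathcal A$, and $\theta\in\mathbb R^D$ is unknown. In round $t=1,\dots,T$ the learner sees a context $x_t$, drawn independently from a distribution $P$ on a standard Borel space. It chooses $a_t\in\mathcal A$, earns mean reward $\phi(x_t,a_t)^\top\theta$, and observes
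$$y_t=M(x_t,a_t)\theta+\eta_t .$$
The $\eta_t$ are independent standard Gaussian vectors. The vector $\phi$ and the matrix $M$ are known, bounded, measurable in $x$ and continuous in $a$. The set of available features may therefore change in every round. After rescaling $\theta$, we assume $\|\phi\|,\|M\|\le1$ in the general proofs.

A *linear bandit* has $M=\phi^\top$. In the *network model* of Singh et al. (2020), there is an undirected graph $\mathcal G$ on $N$ users. The neighborhood $\mathcal N_i$ includes $i$ itself, and $\theta=(\theta_1,\dots,\theta_N)$ with $\theta_i\in\mathbb R^d$. An arm $a=(u_1,\dots,u_N)$ assigns an article to each user and earns $\sum_iu_i^\top\theta_i$. It reveals $u_j^\top\theta_i$, with noise, for every $i$ and every $j\in\mathcal N_i$.

**Notation**: We write $\|v\|_A^2=v^\top Av$ and $\delta=T^{-1/4}$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ may depend on the instance but not on $T$. Define
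$$J(\theta)=\mathbb E\max_a\phi(x,a)^\top\theta,\qquad \Delta_\theta(x,a)=\max_{b}\phi(x,b)^\top\theta-\phi(x,a)^\top\theta .$$
A *policy* $\pi$ is a Markov kernel from contexts to arms. With $x\sim P$ and $a\sim\pi(\cdot|x)$, let
$$z(\pi)=\mathbb E\,\phi(x,a),\qquad F(\pi)=\mathbb E\,M(x,a)^\top M(x,a),\qquad \Delta_\theta(\pi)=J(\theta)-z(\pi)^\top\theta .$$
The *greedy policy* $\pi^\vartheta$ plays a measurably chosen maximizer of $\phi(x,a)^\top\vartheta$. The policy $\pi_0$ draws the arm from a fixed distribution with full support.

**Assumption 1.** $F_0:=F(\pi_0)$ is positive definite.

This says that $\theta$ is identifiable. For a linear bandit, it says that the features span $\mathbb R^D$.

**Learning Algorithm and Regret**: A learning algorithm knows $T$. In round $t$ it chooses a policy $\pi_t$ as a function of the earlier contexts, arms and observations, and draws $a_t\sim\pi_t(\cdot|x_t)$. With $\bar\pi=T^{-1}\sum_t\pi_t$, its regret is
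$$R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\Delta_\theta(x_t,a_t)=T\,\mathbb E_\theta\,\Delta_\theta(\bar\pi).\tag{1}$$

### 2.1 Preliminaries

The function $J$ is convex and 1-Lipschitz.

**Definition 1** (Regular parameter). A parameter $\theta$ is *regular* if $J$ is differentiable at $\theta$ and there is a matrix $Q(\theta)\succeq0$ such that
$$J(\theta+v)-J(\theta)-\nabla J(\theta)^\top v=\tfrac12\|v\|^2_{Q(\theta)}+o(\|v\|^2).\tag{2}$$

Thus $Q=\nabla^2J$. Since $J$ is convex and Lipschitz, the left side of (2) then lies in $[0,C\|v\|^2]$ for all $v$. The next result is Alexandrov's theorem (Evans and Gariepy, 1992, Sections 6.3–6.4).

**Lemma 1.** Lebesgue-almost every $\theta$ is regular. The distributional Hessian of $J$ is a Radon measure $\mu$ with positive semidefinite values, and $Q$ is the density of its absolutely continuous part.

A *batch* is a set of rounds in which a policy chosen beforehand is played. The Gram matrix of a set of rounds is $G=\sum_tM(x_t,a_t)^\top M(x_t,a_t)$. Its least-squares estimate is $G^{+}\sum_tM(x_t,a_t)^\top y_t$, where $G^+$ is the pseudoinverse.

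**Lemma 2.** For large $T$, a batch of $n\ge T^{0.45}$ rounds of $\pi$ satisfies $\|G/n-F(\pi)\|\le T^{-0.21}$ with probability at least $1-T^{-2}$. Given the contexts and arms of one or several batches, all chosen beforehand, the least-squares error is $\mathcal N(0,G^{-1})$ whenever $G$ is invertible.

*Proof.* Apply Hoeffding's inequality to each entry of $G$. The second claim holds because the arms do not depend on the noise in these batches. ∎

## 3 Lower Bounds

A *plan* is a pair $(s,\pi)$ with $s>0$ and $F(\pi)\succ0$. For regular $\theta$, consider the optimization problem
$$OPT:\qquad \kappa(\theta):=\inf_{(s,\pi)}V_\theta(s,\pi),\qquad V_\theta(s,\pi):=s\Delta_\theta(\pi)+\frac1{2s}\operatorname{tr}\big(Q(\theta)F(\pi)^{-1}\big).$$
Minimizing over $s$ gives the formula in the abstract. Assumption 1 makes $\kappa$ finite. Auxiliary results used below are proved in Appendix A.

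**Theorem 1.** For every learning algorithm and every measurable function $p\ge0$,
$$\liminf_{T\to\infty}\int\frac{R_T(\theta)}{\sqrt T}\,p(\theta)\,d\theta\ \ge\ \int\kappa(\theta)p(\theta)\,d\theta .\tag{3}$$
Consequently, $\limsup_{T\to\infty}R_T(\theta)/\sqrt T\ge\kappa(\theta)$ for almost every $\theta$.

An exceptional set is unavoidable, since always playing $\pi^\vartheta$ gives zero regret at $\vartheta$.

*Proof.* For $\epsilon>0$ define, with $\pi$ now ranging over all policies,
$$\kappa_\epsilon(\theta)=\inf_{s\ge0,\ \pi}\Big[s\Delta_\theta(\pi)+\tfrac12\operatorname{tr}\big(Q(\theta)(sF(\pi)+\epsilon I)^{-1}\big)\Big].\tag{4}$$
By Lemma 4, $\kappa_\epsilon$ is measurable and increases to $\kappa$ as $\epsilon\downarrow0$.

Fix $\epsilon$, and let $S$ be a compact set of regular parameters on which $Q$ and $\kappa_\epsilon$ are continuous. Let $\theta_0\in S$ be a Lebesgue density point of $S$, and write $Q=Q(\theta_0)$. Draw $h\sim\mathcal N(0,\epsilon^{-1}I)$ and run the algorithm on $\theta=\theta_0+\delta h$. We first prove
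$$\liminf_{T\to\infty}T^{-1/2}\,\mathbb E\big[R_T(\theta)\mathbf 1_S(\theta)\big]\ge\kappa_\epsilon(\theta_0).\tag{5}$$
The density property has two consequences. First, $\mathbb P(\theta\notin S)\to0$. Second, for fixed $K$, every point within $K\delta$ of $\theta_0$ is within $o(\delta)$ of $S$, uniformly.

*Step 1: the final posterior.* Let $G_T$ be the Gram matrix of all $T$ rounds. The laws of the contexts and the algorithm's choices contribute no factor depending on $\theta$ to the likelihood. Hence, given all the data, $h$ is Gaussian with some mean $\hat h$ and covariance
$$\Sigma=(\delta^2G_T+\epsilon I)^{-1}.$$
For $v\in\mathbb R^D$ put
$$f(v)=\sqrt T\,\Delta_{\theta_0+\delta v}(\bar\pi),\qquad j_T(v)=\delta^{-2}\big[J(\theta_0+\delta v)-J(\theta_0)-\delta\nabla J(\theta_0)^\top v\big].$$
The function $f$ is determined by the data, and is convex and nonnegative. It equals $j_T+\ell$ for a random affine function $\ell$. Moreover, $0\le j_T(v)\le C\|v\|^2$, and $j_T(v)\to\frac12\|v\|_Q^2$ uniformly on bounded sets. By (1), the quantity in (5) is $\mathbb E[f(h)\mathbf 1_S(\theta)]$.

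Fix $K>2\kappa_\epsilon(\theta_0)$, and define two events determined by the data:
$$A_1=\{f(\hat h)>K\},\qquad A_2=\{f(\hat h)\le K,\ \|\hat h\|\le K\}.$$
Since $\mathbb E\|\hat h\|^2\le D/\epsilon$, we have $\mathbb P(A_1\cup A_2)\ge1-D/(\epsilon K^2)$.

*Step 2: the event $A_1$.* The posterior is symmetric about $\hat h$, and $f$ is convex. So $f(h)\ge f(\hat h)$ with posterior probability at least $1/2$. Therefore
$$\mathbb E[f(h)\mathbf 1_S(\theta)\mathbf 1_{A_1}]\ge K\big(\tfrac12\mathbb P(A_1)-\mathbb P(\theta\notin S)\big)\ge\kappa_\epsilon(\theta_0)\mathbb P(A_1)-o(1).\tag{6}$$

*Step 3: the two costs add on $A_2$.* On $A_2$ we have $\ell(\hat h)\le K$. For each unit vector $v$,
$$0\le f(\hat h-v)\le C(K+1)^2+K-\nabla\ell^\top v .$$
Thus $\|\nabla\ell\|\le C_K$ and $f(h)\le C_K(1+\|h\|^2)$, for a constant $C_K$ that does not depend on $T$. By Cauchy–Schwarz, dropping $\mathbf 1_S(\theta)$ changes the expectation on $A_2$ by $o(1)$.

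Dominated convergence gives $\mathbb E|j_T(h)-\frac12\|h\|_Q^2|\to0$. The posterior mean of $\frac12\|h\|_Q^2+\ell(h)$ is $\frac12\|\hat h\|_Q^2+\ell(\hat h)+\frac12\operatorname{tr}(Q\Sigma)$. Hence
$$\mathbb E[f(h)\mathbf 1_S(\theta)\mathbf 1_{A_2}]=\mathbb E\Big[\big(f(\hat h)+\tfrac12\operatorname{tr}(Q\Sigma)\big)\mathbf 1_{A_2}\Big]+o(1).\tag{7}$$

*Step 4: comparison with (4).* The posterior mean need not be regular, so we move it into $S$. On $A_2$ there is $\vartheta=\theta_0+\delta h'\in S$ with $\|h'-\hat h\|=o(1)$. The bound on $\nabla\ell$ and the convergence of $j_T$ give $f(h')=f(\hat h)+o(1)$. Continuity on $S$ gives $Q(\vartheta)=Q+o(1)$ and $\kappa_\epsilon(\vartheta)=\kappa_\epsilon(\theta_0)+o(1)$. All these errors are uniform over $A_2$.

By Lemma 5, with probability at least $1-1/T$,
$$\Sigma\succeq(1-o(1))\big(\sqrt TF(\bar\pi)+\epsilon I\big)^{-1}.$$
This inverse has norm at most $1/\epsilon$. On the intersection of that event with $A_2$, taking $(s,\pi)=(\sqrt T,\bar\pi)$ in (4) gives
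$$\begin{aligned}f(\hat h)+\tfrac12\operatorname{tr}(Q\Sigma)&\ge\sqrt T\Delta_\vartheta(\bar\pi)+\tfrac12\operatorname{tr}\big(Q(\vartheta)(\sqrt TF(\bar\pi)+\epsilon I)^{-1}\big)-o(1)\\&\ge\kappa_\epsilon(\theta_0)-o(1).\end{aligned}$$
Together with (6) and (7), this bounds the left side of (5) below by $\kappa_\epsilon(\theta_0)(1-D/(\epsilon K^2))$. Letting $K\to\infty$ proves (5).

*Step 5: integration.* By translation invariance, for every fixed $h$,
$$\int_S(R_T\mathbf 1_S)(\theta_0+\delta h)\,d\theta_0\le\int_SR_T(\theta)\,d\theta .$$
Average over $h$, and apply Fatou's lemma and (5). This gives $\liminf T^{-1/2}\int_SR_T\ge\int_S\kappa_\epsilon$.

By Lusin's theorem, every measurable set is, up to a null set, an increasing union of compact sets of the kind considered. Letting $\epsilon\downarrow0$ proves (3) for indicator functions. The general case follows from $p=\int_0^\infty\mathbf 1\{p>t\}\,dt$ and Fatou's lemma.

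If the last claim failed, there would be $\eta>0$, $T_0$, and a bounded set of positive measure on which $\kappa$ is bounded and $R_T/\sqrt T\le\kappa-\eta$ for all $T\ge T_0$. Its indicator would violate (3). ∎

The dual of $OPT$ is convenient for computing $\kappa$.

**Lemma 3.** For regular $\theta$, $\kappa(\theta)$ is the maximum of $\operatorname{tr}(Q(\theta)^{1/2}B)$ over all $B\in\mathbb R^{D\times D}$ such that
$$\|M(x,a)B\|_F^2\le2\Delta_\theta(x,a)\quad\text{for $P$-almost every $x$ and all $a$}.\tag{8}$$

## 4 Explore-then-Commit Algorithm

We first suppose that $P$ and a prior on $\theta$ are known. To *execute* a plan $(s,\pi)$ means to play $\pi$ for $\lceil s\sqrt T\rceil$ rounds, form the least-squares estimate from this batch, and play its greedy policy from then on.

> **Algorithm 1: Explore-then-Commit**
>
> **Input:** horizon $T$; plans $(s_k,\pi_k)_{k\le K}$; a Lipschitz map $\omega$ from $\mathbb R^D$ to probability vectors on $\{1,\dots,K\}$.
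>
> 1. Play $\pi_0$ for $\lceil T^{0.45}\rceil$ rounds, and let $\bar\theta$ be the least-squares estimate.
> 2. Draw $k$ with probability $\omega_k(\bar\theta)$, and execute $(s_k,\pi_k)$.

**Theorem 2.** Let $p$ be a continuous probability density with $p(\theta)\le C(1+\|\theta\|)^{-D-2}$. Then
$$\lim_{T\to\infty}\frac1{\sqrt T}\inf_{\text{algorithms}}\int R_T(\theta)p(\theta)\,d\theta=\int\kappa(\theta)p(\theta)\,d\theta<\infty .$$
With suitable inputs, Algorithm 1 comes arbitrarily close to this limit.

The proof is in Appendix B. In particular, the kinks of $J$, where the best arm jumps, contribute nothing at order $\sqrt T$.

## 5 Asymptotically Optimal Algorithm

Algorithm 1 needs the prior and $P$, and its guarantee is an average. We now remove these restrictions. Let $\psi=(\phi,M^\top M)$, viewed as a Euclidean vector, and define the softmax policies
$$\pi_w(da|x)\propto e^{\langle w,\psi(x,a)\rangle}\pi_0(da).$$
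Put $L=\lceil\log\log T\rceil$. The *candidate plans* are the pairs $(s,\pi_w)$ with $0<s\le L$ and $\|w\|\le L$, where $s$ and the coordinates of $w$ are multiples of $2^{-L}$. Let $\Gamma=T^{-1}\mathbb Z^D$. Define the loss of acting greedily on a wrong parameter by
$$g(\vartheta,\vartheta')=\Delta_\vartheta(\pi^{\vartheta'}).$$
We write $\hat J,\hat z,\hat F,\hat g$ for $J,z,F,g$ with $P$ replaced by the empirical distribution of the warm-up contexts.

> **Algorithm 2: Asymptotically Optimal Algorithm**
>
> **Input:** horizon $T$.
>
> *Warm-up Phase.* Play $\pi_0$ for $\lceil T^{0.45}\rceil$ rounds, and let $\bar\theta$ be the least-squares estimate. Let $r=T^{-0.1}$, and let $e_1,\dots,e_D$ be the standard basis. Let $\hat Q$ be the projection onto the positive semidefinite cone of the matrix with entries
> $$r^{-2}\big[\hat J(\bar\theta+re_i+re_j)-\hat J(\bar\theta+re_i)-\hat J(\bar\theta+re_j)+\hat J(\bar\theta)\big].$$
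> Choose a candidate $(\hat s,\hat\pi)$ minimizing
> $$s\big(\hat J(\bar\theta)-\hat z(\pi)^\top\bar\theta\big)+\tfrac1{2s}\operatorname{tr}\big(\hat Q\hat F(\pi)^{-1}\big),\tag{9}$$
> which is taken to be $+\infty$ if $\hat F(\pi)$ is singular.
>
> *Validation Phase.* For the levels $\epsilon=2^{-L},2^{-L+1},\dots,1$ in turn, play $\pi_0$ for $\lceil\epsilon\sqrt T\rceil$ rounds. Let $\theta_\epsilon$ be the least-squares estimate from this batch. Accept the level if
> $$\hat g(\vartheta,\vartheta')\le\tfrac12\|\vartheta-\vartheta'\|^2_{\hat Q}+\epsilon\delta^2\tag{10}$$
> for all $\vartheta,\vartheta'\in\Gamma$ within $3\delta/\epsilon$ of $\theta_\epsilon$. Stop at the first accepted level $\hat\epsilon$. If there is none, put $\hat\epsilon=1$.
>
> *Exploration Phase.* Play $\hat\pi$ for $\lceil\hat s\sqrt T\rceil$ rounds and $\pi_0$ for $\lceil\hat\epsilon\sqrt T\rceil$ rounds. Let $\tilde\theta$ be the least-squares estimate from these two batches.
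>
> *Exploitation Phase.* Play $\pi^{\hat\theta}$, where $\hat\theta$ is a point of $\Gamma$ nearest to $\tilde\theta$.

Validation is needed because the remainder in (2) may vanish arbitrarily slowly. A plan based on a nearly singular $\hat Q$ could then neglect a direction that matters. The test determines how much additional exploration makes the quadratic model reliable.

**Theorem 3.** For every $P$ satisfying Assumption 1 and every regular $\theta$, Algorithm 2 satisfies
$$\limsup_{T\to\infty}R_T(\theta)/\sqrt T\le\kappa(\theta).$$
By Theorem 1, equality holds for almost every $\theta$. If $J$ is twice continuously differentiable near $\theta$, the same upper bound holds for $R_T(\theta_T)$ along any sequence $\theta_T\to\theta$.

*Proof.* We use Lemmas 6 and 8 of Appendix C. Events of probability $O(1/T)$ contribute $O(1)$ to the regret. We may therefore work on the warm-up event $\mathcal W$ of Lemma 8.

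Fix $\epsilon_0=2^{-k}$ with $k\ge1$. The constants $C$ below do not depend on $\epsilon_0$.

*Validation.* For the analysis, generate $\theta_\epsilon$ at all levels, including those never reached. Call a level *accurate* if $\|\theta_\epsilon-\theta\|\le\delta/\epsilon$. On the event of Lemma 2, the error is conditionally Gaussian with covariance at most $C\delta^2\epsilon^{-1}I$. Markov's inequality for the fourth moment gives
$$\mathbb P(\text{level $\epsilon$ is inaccurate})\le C\epsilon^2+T^{-2}\le C\epsilon^2 .$$

If level $\epsilon_0$ is accurate, all points tested there are within $4\delta/\epsilon_0$ of $\theta$. For large $T$, (10) then holds by Lemma 6(b) and Lemma 8(a),(b).

Call the run *successful* if $\hat\epsilon\le\epsilon_0$ and level $\hat\epsilon$ is accurate. On $\mathcal W$, an unsuccessful run has an inaccurate level $\min(\hat\epsilon,\epsilon_0)$. Summing over the dyadic levels,
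$$\mathbb E\big[\hat\epsilon^{-1}\mathbf 1\{\mathcal W,\ \text{unsuccessful}\}\big]\le\sum_{\epsilon\le\epsilon_0}\epsilon^{-1}C\epsilon^2\le C\epsilon_0 .\tag{11}$$

*Exploration.* Condition on the first two phases. The rounds of $\hat\pi$ cost $\hat s\Delta_\theta(\hat\pi)\sqrt T+O(1)$. All rounds of $\pi_0$ together cost at most $C\hat\epsilon\sqrt T+o(\sqrt T)$.

*Exploitation.* By Lemmas 2 and 8(c), except with probability $2T^{-2}$, the Gram matrix of the exploration phase satisfies
$$G\succeq(1-o(1))\sqrt T\big(\hat sF(\hat\pi)+\hat\epsilon F_0\big).$$
Condition also on contexts and arms for which this holds. Then $e=\tilde\theta-\theta$ is $\mathcal N(0,G^{-1})$, so
$$T\,\mathbb E\|e\|_{\hat Q}^2\le(1+o(1))\frac{\sqrt T}{\hat s}\operatorname{tr}\big(\hat QF(\hat\pi)^{-1}\big),\qquad\mathbb E\|e\|^{2m}\le C(\delta^2/\hat\epsilon)^m\quad(m=1,3).\tag{12}$$
The exploitation regret is at most $Tg(\theta,\hat\theta)$. By Lemma 6(a), this is at most $CT\|e\|^2+C$. Its mean is thus at most $C\sqrt T/\hat\epsilon$ in every run.

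Suppose that the run is successful and $\|e\|\le\delta/\hat\epsilon$. Then $\hat\theta$ and the grid point nearest to $\theta$ both belong to the ball on which (10) was verified. The function $g$ is 2-Lipschitz in its first argument. Hence Lemma 8(b) gives
$$g(\theta,\hat\theta)\le\tfrac12\|e\|^2_{\hat Q}+\epsilon_0\delta^2+o(\delta^2).$$
By (12), the event $\|e\|>\delta/\hat\epsilon$ contributes at most
$$CT(\hat\epsilon/\delta)^4\,\mathbb E\|e\|^6+C\le C\epsilon_0\sqrt T+C$$
to the regret of a successful run.

*Total.* By Lemma 8(d), a successful run has conditional regret at most $(\kappa(\theta)+C\epsilon_0+o(1))\sqrt T$. An unsuccessful run has conditional regret at most $C\sqrt T/\hat\epsilon$. With (11), this gives $\limsup R_T(\theta)/\sqrt T\le\kappa(\theta)+C\epsilon_0$. Let $\epsilon_0\downarrow0$.

If $J$ is $C^2$ near $\theta$, then (2) and the bound following it hold uniformly at the centers $\theta_T$, and $Q(\theta_T)\to Q(\theta)$. Lemmas 6 and 8 and the argument above then apply with center $\theta_T$ and matrix $Q(\theta)$. ∎

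## 6 Examples

The following corollaries are proved in Appendix D.

**Corollary 1** (Linear bandits). Let $M=\phi^\top$ and $D=d\ge2$.

(a) At every regular $\theta\ne0$, $\kappa(\theta)\le\operatorname{rank}Q(\theta)\le d-1$. Thus Algorithm 2 has regret at most $(d-1+o(1))\sqrt T$ at almost every $\theta$, for every arm set and context distribution.

(b) Let the feature set be a Euclidean unit ball with any center. Let $\theta\neq0$, and suppose that its best arm $a^\star$ is nonzero. Then
$$\kappa(\theta)=d-2+|\cos\angle(a^\star,\theta)|.$$

(c) On the unit ball centered at the origin, the optimal Bayesian regret is $(d-1+o(1))\sqrt T$ under every nondegenerate Gaussian prior. So is the minimax regret over any compact set of parameters that has positive measure and excludes $0$.

For a graph, let $\gamma(\mathcal G)$ be its domination number, and define
$$\Psi(\mathcal G)=\max\Big\{\sum_i\sqrt{y_i}:\ y\ge0,\ \sum_{i\in\mathcal N_j}y_i\le1\text{ for all }j\Big\}.$$

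**Corollary 2** (Social networks). In the network model, let each article range over the unit ball of $\mathbb R^d$, with $d\ge2$. Put $r_i=\|\theta_i\|$ and $\rho=\max_ir_i/\min_ir_i$. Let $\Pi_i$ be the orthogonal projection onto $\{\theta_j:j\in\mathcal N_i\}^\perp$. For almost every $\theta$,
$$\kappa(\theta)=\max\Big\{\sum_i\frac{\operatorname{tr}B_i}{\sqrt{r_i}}:\ B_i=\Pi_iB_i,\quad\sum_{i\in\mathcal N_j}B_iB_i^\top\preceq r_jI\ \text{ for all }j\Big\}.\tag{13}$$
This is zero if and only if $|\mathcal N_i|\ge d$ for every $i$. Moreover,
$$\rho^{-1/2}\big(d-\max_i|\mathcal N_i|\big)\Psi(\mathcal G)\le\kappa(\theta)\le\rho^{1/2}(d-1)\Psi(\mathcal G),\qquad\sqrt N\le\Psi(\mathcal G)\le\sqrt{N\gamma(\mathcal G)} .$$

Without edges, (13) equals $N(d-1)$. For large $d$ and comparable norms, side-observations therefore replace the factor $N$ by $\Psi(\mathcal G)$. This factor is at least $\sqrt N$ even when one user dominates the graph.

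**Corollary 3** (Dynamic pricing). Let the arm $a$ be a price in a compact interval of positive numbers, and let $x$ be a bounded covariate vector. The observed demand is $x^\top\alpha-a\,x^\top\beta$ plus $\mathcal N(0,\sigma^2)$ noise. The reward is the revenue, and $\theta=(\alpha,\beta)$.

Suppose that, on the support of $P$, we have $x^\top\beta>0$ and the best price $a^\star(x)=x^\top\alpha/(2x^\top\beta)$ is interior. Suppose also that either $x\equiv1$, or $P$ has a density and $\alpha,\beta$ are linearly independent. Then
$$\kappa(\theta)=\sigma\sqrt{\frac{J(\theta)}{\operatorname{ess\,sup}x^\top\beta}} .$$
For $x\equiv1$ this equals $\sigma a^\star$.

## 7 Discussion

In the $\sqrt T$ regime, a static design problem determines the optimal regret, and an algorithm that explores and then commits attains it.

Several questions remain. When $\kappa=0$, as for a fixed finite arm set, our results give only $o(\sqrt T)$. We assume Gaussian noise and a known horizon, and we do not determine the best constant for algorithms that do not know $T$. Algorithm 2 is designed to establish attainability, and we make no claim about its running time or lower-order terms.

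# Appendix

## A Auxiliary Results used in Proof of Theorem 1

**Lemma 4.** The function $\kappa_\epsilon$ is measurable, and $\kappa_\epsilon\uparrow\kappa$ as $\epsilon\downarrow0$.

*Proof.* The infimum in (4) can be restricted to a countable dense set of triples $(s,z(\pi),F(\pi))$. This gives measurability. Clearly $\kappa_\epsilon$ is monotone in $\epsilon$ and at most $\kappa$.

Put $s_0=\epsilon/\lambda_{\min}(F_0)$. Given $(s,\pi)$, let $s'=s+s_0$ and $\pi'=(s\pi+s_0\pi_0)/s'$. Then $s'F(\pi')\succeq sF(\pi)+\epsilon I$. Hence $\kappa\le\kappa_\epsilon+s_0\Delta_\theta(\pi_0)$. ∎

**Lemma 5.** For every algorithm and every $\theta$, with probability at least $1-1/T$,
$$G_T\preceq(1+\delta)TF(\bar\pi)+C\delta^{-1}\log T\cdot I,$$
where $C$ depends only on $D$.

*Proof.* Fix a unit vector $v$, and let $\xi_t=\|M(x_t,a_t)v\|^2\in[0,1]$. Given the past, its mean is $m_t=v^\top F(\pi_t)v$. Convexity gives $e^{\delta\xi_t}\le1+(e^\delta-1)\xi_t$. Therefore the process
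$$\exp\Big(\delta\sum_{s\le t}\xi_s-(e^\delta-1)\sum_{s\le t}m_s\Big)$$
is a supermartingale. Since $e^\delta-1\le\delta(1+\delta)$, with probability at least $1-\zeta$,
$$v^\top G_Tv\le(1+\delta)Tv^\top F(\bar\pi)v+\delta^{-1}\log(1/\zeta).$$
Take $\zeta=T^{-1}(3T)^{-D}$ and a union bound over a $1/T$-net of the sphere with at most $(3T)^D$ points. Passing to an arbitrary unit vector changes each quadratic form by $O(1)$. ∎

*Proof of Lemma 3.* For $H\succ0$, completing the square gives
$$\tfrac12\operatorname{tr}(QH^{-1})=\max_B\big[\operatorname{tr}(Q^{1/2}B)-\tfrac12\operatorname{tr}(B^\top HB)\big],\tag{14}$$
with maximizer $B=H^{-1}Q^{1/2}$.

Condition (8) is equivalent to $\operatorname{tr}(B^\top F(\pi)B)\le2\Delta_\theta(\pi)$ for all $\pi$. One direction follows by averaging. Conversely, if (8) fails, some arm in a countable dense set violates it on a set of contexts of positive probability. Playing that arm there, and greedily elsewhere, violates the averaged inequality.

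For feasible $B$, (14) with $H=sF(\pi)$ now gives $V_\theta(s,\pi)\ge\operatorname{tr}(Q^{1/2}B)$. The feasible set is compact because $F_0\succ0$.

For the reverse inequality, note that the pairs $(c,H)=(s\Delta_\theta(\pi),sF(\pi))$ form a convex cone. By (14),
$$\kappa_\epsilon=\inf_{(c,H)}\ \max_{\|B\|_F\le\|Q^{1/2}\|_F/\epsilon}\big[c+\operatorname{tr}(Q^{1/2}B)-\tfrac12\operatorname{tr}(B^\top(H+\epsilon I)B)\big].$$
The bracket is continuous, affine in $(c,H)$ and concave in $B$, and $B$ ranges over a compact convex set. Sion's minimax theorem allows us to exchange the two operations. The infimum of $c-\frac12\operatorname{tr}(B^\top HB)$ over the cone is $0$ if $B$ is feasible, and $-\infty$ otherwise. So $\kappa_\epsilon$ is at most the claimed maximum. Apply Lemma 4. ∎

## B Proof of Theorem 2

The lower bound follows from (3), since the algorithm there may be chosen separately for each $T$. We prove the upper bound.

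Because $J$ is Lipschitz, integration by parts against a smooth cutoff shows that $\operatorname{tr}\mu$ gives mass at most $C$ to every unit cube. Hence
$$\sup_w\int(1+\|y-w\|)^{-D-2}\operatorname{tr}\mu(dy)<\infty.\tag{15}$$

*Step 1: a single plan.* Let $R_T^k$ be the regret of executing $(s_k,\pi_k)$. Define the finite measure
$$\nu_k(d\theta)=p(\theta)\Big[s_k\Delta_\theta(\pi_k)\,d\theta+\frac1{2s_k}\operatorname{tr}\big(F(\pi_k)^{-1}\mu(d\theta)\big)\Big].$$
We claim that, for every bounded continuous $\chi\ge0$,
$$T^{-1/2}\int\chi\,p\,R_T^k\,d\theta\longrightarrow\int\chi\,d\nu_k.\tag{16}$$
The exploration rounds give the first term of $\nu_k$.

For the remaining rounds, put $q=\chi p$. The vector $z(\pi^\vartheta)$ is a subgradient of $J$ at $\vartheta$. So, for fixed $v$ and almost every $\theta$,
$$g(\theta,\theta+v)=J(\theta)-J(\theta+v)+\nabla J(\theta+v)^\top v .$$
It follows that
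$$\int q(\theta)g(\theta,\theta+v)\,d\theta=\int_0^1t\int q(y-tv)\,v^\top\mu(dy)\,v\ dt.\tag{17}$$
For smooth $J$, this is Taylor's formula. The general case follows by mollifying $J$: the gradients converge boundedly almost everywhere, and $q$ is continuous with the decay used in (15).

The exceptional event of Lemma 2 contributes $o(1)$, since the regret is at most $2T\|\theta\|$. Outside that event, the estimation error is $\delta\xi_T$, where $\xi_T=(\delta^2G)^{-1/2}\zeta$ and $\zeta$ is standard Gaussian and independent of $G$. The law of $(G,\zeta)$ does not depend on $\theta$. Also, $\|\xi_T\|\le C\|\zeta\|$ and $\xi_T\to(s_kF(\pi_k))^{-1/2}\zeta$.

Put $v=\delta\xi_T$ in (17) and multiply by $\sqrt T=\delta^{-2}$. By (15), the result is at most $C\|\zeta\|^2$. Dominated convergence shows that its expectation tends to $\frac1{2s_k}\int q\operatorname{tr}(F(\pi_k)^{-1}d\mu)$. This proves (16).

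*Step 2: choosing the plans.* Take a countable list of plans whose triples $(s,z,F)$ are dense among those of all plans. Include $(n,\pi_0)$ for every $n\in\mathbb N$. Let $Z$ be a Lebesgue-null Borel set carrying the singular part of $\mu$.

Outside $Z$, the measure $\nu_k$ has Lebesgue density $p(\theta)V_\theta(s_k,\pi_k)$. The infimum of these densities is $p\kappa$. On $Z$, the measure of the plan $(n,\pi_0)$ has mass $O(1/n)$. Thus, if $w_k$ is the density of $\nu_k$ with respect to a common dominating measure $\nu$,
$$\int\min_{k\le K}w_k\,d\nu\ \downarrow\ \int p\kappa\,d\theta\qquad(K\to\infty).$$

Given $\eta>0$, there is therefore a finite Borel partition $(S_k)_{k\le K}$ with $\sum_k\nu_k(S_k)\le\int p\kappa+\eta$. Approximate its vector of indicators in $L^1(\sum_{k\le K}\nu_k)$ by a Lipschitz map, and project onto the probability simplex. This yields a Lipschitz map $\omega$ with
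$$\sum_k\int\omega_k\,d\nu_k\le\int p\kappa\,d\theta+2\eta .$$

*Step 3: Algorithm 1.* By Lemma 2, plan $k$ is chosen with probability at most $\omega_k(\theta)+o(1)$, uniformly in $\theta$. Hence
$$R_T(\theta)\le2\|\theta\|\lceil T^{0.45}\rceil+\sum_{k\le K}(\omega_k(\theta)+o(1))R^k_T(\theta).$$
Apply (16) with $\chi=\omega_k$ and with $\chi=1$. Then let $\eta\downarrow0$. ∎

## C Auxiliary Results used in Proof of Theorem 3

Throughout this section, $\theta$ is regular and $Q=Q(\theta)$.

### C.1 Preliminary Results

**Lemma 6.** The following bounds hold.

(a) For all $\vartheta,\vartheta'$, $g(\vartheta,\vartheta')\le C(\|\vartheta-\theta\|^2+\|\vartheta'-\theta\|^2)$.

(b) For fixed $K$, uniformly over $\vartheta,\vartheta'$ within $K\delta$ of $\theta$, $g(\vartheta,\vartheta')\le\frac12\|\vartheta-\vartheta'\|_Q^2+o(\delta^2)$.

*Proof.* Let $z=z(\pi^{\vartheta'})$ and $\vartheta''=\vartheta'+\lambda(\vartheta'-\vartheta)$, where $\lambda>0$. Since $z^\top\vartheta'=J(\vartheta')$ and $z^\top\vartheta''\le J(\vartheta'')$,
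$$g(\vartheta,\vartheta')\le J(\vartheta)-J(\vartheta')+\lambda^{-1}\big(J(\vartheta'')-J(\vartheta')\big).$$
The right side is unchanged when an affine function is subtracted from $J$. Taking $\lambda=1$ and using the bound after (2) proves (a).

In the setting of (b), expansion (2) shows that the right side equals $\frac{1+\lambda}2\|\vartheta-\vartheta'\|_Q^2+o(\delta^2)$ for each fixed $\lambda$. Let $\lambda\downarrow0$. ∎

**Lemma 7.** The minimum of $V_\theta$ over the candidate plans tends to $\kappa(\theta)$ as $T\to\infty$.

*Proof.* The function
$$\Xi(w)=\mathbb E\log\int e^{\langle w,\psi(x,a)\rangle}\pi_0(da)$$
is convex, and has continuous gradient $(z(\pi_w),F(\pi_w))$. Fix a policy $\pi$, and put $m=(z(\pi),F(\pi))$. Since $\pi_0$ has full support and $\psi$ is bounded and continuous in $a$,
$$\lim_{t\to\infty}\Xi(tw)/t=\mathbb E\max_a\langle w,\psi(x,a)\rangle\ge\langle w,m\rangle .$$
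For $\eta>0$, the convex function $\Xi(w)-\langle w,m\rangle+\eta\|w\|$ therefore tends to infinity along every ray, and has a minimizer. At that point, $\|\nabla\Xi(w)-m\|\le\eta$.

Thus softmax policies approximate every pair $(z,F)$. The candidate sets increase to all dyadic $(s,w)$, and $V_\theta$ is continuous in $(s,z,F)$ when $s>0$ and $F\succ0$. ∎

### C.2 Analysis of the Warm-up Phase

**Lemma 8.** There is an event $\mathcal W$, determined by the warm-up and of probability $1-O(1/T)$, on which the following hold with deterministic $o(1)$ terms.

(a) $\hat Q=Q+o(1)$.

(b) $|\hat g-g|\le T^{-0.55}$ on all pairs of points of $\Gamma$ within $4\delta\log T$ of $\theta$. For large $T$, this includes all points tested at an accurate level.

(c) $F(\hat\pi)\succeq(\log T)^{-C}I$.

(d) $\hat s\Delta_\theta(\hat\pi)+\frac1{2\hat s}\operatorname{tr}(\hat QF(\hat\pi)^{-1})\le\kappa(\theta)+o(1)$.

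*Proof.* For large $T$ we have $2^L\le\log T$, and there are at most $(\log T)^C$ candidates. By Lemma 2, Gaussian tails and Hoeffding's inequality, with probability $1-O(1/T)$ each of the following errors is at most $T^{-0.21}$:

- the error $\|\bar\theta-\theta\|$;
- the error of $\hat J$ at the points $\theta$, $\theta+re_i$ and $\theta+re_i+re_j$;
- the errors of $\hat z$ and $\hat F$ at each candidate policy.

Since $\hat J$ is Lipschitz, the difference quotients defining $\hat Q$ are within $CT^{-0.21}/r^2=o(1)$ of those of $J$ at $\theta$. The latter converge to $Q$ by (2). This proves (a).

For a pair in (b), the loss $\Delta_\vartheta(x,\pi^{\vartheta'}(x))$ lies between $0$ and $2\|\vartheta-\vartheta'\|\le16\delta\log T$. Its mean is at most $C\delta^2\log^2T$ by Lemma 6(a). Its variance is therefore at most $C\delta^3\log^3T$. With $\lceil T^{0.45}\rceil$ samples, Bernstein's inequality bounds the probability of an error above $T^{-0.55}$ by
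$$2\exp\big(-T^{0.1}/(C\log^3T)\big).$$
A union bound over the polynomially many pairs proves (b).

Every candidate policy has density at least $e^{-CL}$ with respect to $\pi_0$. This proves (c) for all candidates.

It follows that, uniformly over the candidates, (9) differs from
$$s\Delta_\theta(\pi)+\tfrac1{2s}\operatorname{tr}\big(\hat QF(\pi)^{-1}\big)$$
by at most $T^{-0.21}(\log T)^C$. For each fixed candidate, this last expression tends to $V_\theta(s,\pi)$ by (a). Since $(\hat s,\hat\pi)$ minimizes (9), Lemma 7 gives (d). ∎

## D Proofs of the Corollaries

*Proof of Corollary 1.* (a) Let $B$ satisfy (8). For every $w$, almost every $x$ and every $a$,
$$\phi(x,a)^\top Bw\le\tfrac12\|B^\top\phi(x,a)\|^2+\tfrac12\|w\|^2\le\Delta_\theta(x,a)+\tfrac12\|w\|^2 .$$
Hence $J(\theta+Bw)\le J(\theta)+\frac12\|w\|^2$. Add the inequalities for $w$ and $-w$, and let $w\to0$. This gives $B^\top QB\preceq I$, so $\|Q^{1/2}B\|\le1$ and $\operatorname{tr}(Q^{1/2}B)\le\operatorname{rank}Q$. Finally, $Q\theta=0$ because $J$ is positively homogeneous.

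(b) On a unit ball, $2\Delta_\theta(a)\ge\|\theta\|\,\|a-a^\star\|^2$, with equality on the boundary. Up to sign, the boundary chords $a-a^\star$ take every direction not orthogonal to $\theta$. Therefore, for $\Lambda\succeq0$,
$$a^\top\Lambda a\le2\Delta_\theta(a)\text{ for all }a\quad\Longleftrightarrow\quad\Lambda a^\star=0\ \text{ and }\ \Lambda\preceq\|\theta\|I.\tag{18}$$
Write $P_v$ for the projection onto $v^\perp$. Then $Q=P_\theta/\|\theta\|$. By Lemma 3 and (18) with $\Lambda=BB^\top$,
$$\kappa=\max_{\|U\|\le1}\operatorname{tr}(P_\theta P_{a^\star}U).$$
This is the sum of the singular values of $P_\theta P_{a^\star}$. They are $1$, repeated $d-2$ times, together with $|\cos\angle(a^\star,\theta)|$ and $0$.

(c) Here $a^\star=\theta/\|\theta\|$, so $\kappa=d-1$. The Bayesian claim follows from Theorem 2. The minimax lower bound follows from (3) with a uniform prior. The minimax upper bound follows from compactness and the last statement of Theorem 3, because $J(\theta)=\|\theta\|$ is smooth away from $0$. ∎

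*Proof of Corollary 2.* The matrix $Q$ is block diagonal, with blocks $P_{\theta_i}/r_i$. Deleting the off-diagonal blocks of $B$ preserves the objective in Lemma 3 and does not increase $\|M(a)B\|_F$. For diagonal blocks $B_i$, condition (8) reads
$$\sum_ju_j^\top\Lambda_ju_j\le2\sum_j(r_j-u_j^\top\theta_j),\qquad\Lambda_j=\sum_{i\in\mathcal N_j}B_iB_i^\top .$$
When every $u_j$ is optimal, each term on the left must vanish. Varying one $u_j$ at a time then shows that the condition separates over users. Now (18) gives (13), since $P_{\theta_i}\Pi_i=\Pi_i$.

For almost every $\theta$, the rank of $\Pi_i$ is $\max(d-|\mathcal N_i|,0)$. The value of (13) is positive exactly when some $\Pi_i$ is nonzero. This proves the criterion for $\kappa=0$.

If $y$ is feasible for $\Psi$, then $B_i=(y_i\min_jr_j)^{1/2}\Pi_i$ is feasible for (13). This gives the lower bound on $\kappa$.

Conversely, let $(B_i)$ be feasible for (13). Then $\operatorname{tr}\Lambda_j\le(d-1)r_j$, since $\Lambda_j\theta_j=0$. Thus
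$$y_i=\frac{\|B_i\|_F^2}{(d-1)\max_jr_j}$$
is feasible for $\Psi$. Also, $\operatorname{tr}B_i\le\sqrt{d-1}\,\|B_i\|_F$ because $B_i$ has rank at most $d-1$. This gives the upper bound on $\kappa$.

Taking $y_i=1/N$ shows that $\Psi\ge\sqrt N$. Summing the constraints over a minimum dominating set gives $\sum_iy_i\le\gamma(\mathcal G)$. Cauchy–Schwarz then gives $\Psi\le\sqrt{N\gamma(\mathcal G)}$. ∎

*Proof of Corollary 3.* Here
$$M=\sigma^{-1}(x^\top,-ax^\top),\qquad\Delta_\theta(x,a)=x^\top\beta\,(a-a^\star(x))^2,\qquad J(\theta)=\mathbb E\frac{(x^\top\alpha)^2}{4x^\top\beta}.$$
Taking $a=a^\star(x)$ in (8) shows that each column $(v_1,v_2)$ of a feasible $B$ satisfies
$$2(x^\top v_1)(x^\top\beta)=(x^\top\alpha)(x^\top v_2)\quad\text{almost surely}.$$
This forces the column to be a multiple of $v=(\alpha,2\beta)$. For $x\equiv1$ that is immediate. If $P$ has a density, the equation is a polynomial identity, and the claim follows from unique factorization. Thus $B=vb^\top$ for some vector $b$.

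Since $Mv=2\sigma^{-1}x^\top\beta\,(a^\star(x)-a)$, condition (8) becomes
$$\|b\|^2\le\frac{\sigma^2}{2\operatorname{ess\,sup}x^\top\beta}.$$
For small $t$ we have $J(\theta+tv)=J(\theta)(1+t)^2/(1+2t)$, so $\|v\|_Q^2=2J(\theta)$. Maximizing $b^\top Q^{1/2}v$ gives the formula. For $x\equiv1$, use $J(\theta)=\beta(a^\star)^2$. ∎
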